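\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\spr}[1]{\|#1\|_{\mathrm{s}}}

\begin{document}

\title{Learning the Equilibrium in Prosumer Energy Trading:
An Interval Contraction Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the convergence theorem of El Rahi, Etesami, Saad,
Mandayam, and Poor for prosumer energy trading is given a short
elementary proof. That theorem concerns $N$ expected-utility prosumers
who face a fixed base price and, at step $t$, all move a fraction
$1/\sqrt{t}$ of the way to their best responses. It asserts that the
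bids converge to a pure-strategy Nash equilibrium (NE) and form an
$O(t^{-1/4})$-NE after $t$ steps. The proof given here follows the
smallest interval that contains the $N$ bid errors and their sum. A step
of size $\gamma\le 2/(N+1)$ is shown to multiply the length of this
interval by at most $1-\gamma/2$. Existence, uniqueness, and convergence
all follow from this one fact, and the rate improves to
$O(e^{-\sqrt{t}})$ for each fixed game. In addition, for
prospect-theoretic prosumers with piecewise linear loss-averse framing,
a pure-strategy NE is shown to exist for all reference points, without
the case conditions of the original work.
\end{abstract}

\section{Introduction}

Households with solar panels and batteries can act as \emph{prosumers},
buying energy from the grid or selling energy to it. When the price
rises with the total demand, the best bid of one prosumer depends on the
bids of all the others. A power company that wishes to choose a price
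therefore needs to know whether the prosumers will settle at a Nash
equilibrium (NE), and how soon.

The authors in \cite{rahi} model this market as a Stackelberg game and
study it under both classical game theory (CGT) and prospect theory (PT)
\cite{kt}. Their main convergence result \cite[Theorem~3]{rahi} is that,
under CGT, a relaxation algorithm of the type studied in \cite{ur,ku}
drives the prosumers to their NE at the rate $O(t^{-1/4})$. They first
obtain existence and uniqueness from Rosen's theorems \cite{rosen}. They
then establish a Lipschitz bound, a convexity property, and a strong
concavity property of the Nikaido-Isoda function, combine these into a
nonlinear recursion, and bound the recursion by induction.

Under CGT, the prosumers play a linear Cournot game with capacity
limits, and a number of works have studied adjustment in such games. For
example, undamped simultaneous best responses can fail to converge with
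three or more players \cite{theocharis}, whereas continuous-time
adjustment is analyzed under slope conditions in \cite{hahn}. The recent
work in \cite{ghosh} proves, also in continuous time, exponential decay
of the Nash gap in socially concave games and convergence in a wide
class of aggregative games. Closest to our argument are the works in
\cite{alg20,alg23}, which give ranges of step sizes that ensure
convergence in discrete time in the linear Cournot model. As we recall
it, that line of work already uses the largest difference between the
agents' marginal profits as a measure of error, as well as the step
bound $2/(N+1)$. Tracking a maximum minus a minimum is also classical
for Markov chains \cite{seneta}. We claim neither that device nor that
bound as new.

Another route is available from optimization. The game has a strongly
concave exact potential \cite{ms}, and relaxation with a constant step
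is the diagonal quadratic approximation method applied to it. Such
methods converge linearly for suitable steps \cite{rusz,trb}, so a rate
better than $t^{-1/4}$ is to be expected. That route requires the
potential, an ascent estimate for a simultaneous step, a strong
concavity estimate that compares the ascent with the optimality gap, and
a passage from that gap back to the bids.

\subsection{Contributions}

Our contribution is a proof of \cite[Theorem~3]{rahi} that works
directly on the bids. The observation behind it is that, once the
\emph{sum} of the errors is listed alongside the individual errors, a
small relaxation step shrinks the range of the list. Checking this takes
two lines of interval arithmetic (Lemma~\ref{lem:contraction}). The
proof differs from the two routes through utility values in three
respects: 1)~it uses no gap function, potential, or second-order
estimate, 2)~it handles the capacity limits only through the fact that
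clipping is monotone and nonexpansive, and 3)~it obtains existence and
uniqueness \cite[Theorem~2]{rahi} from the same inequality as the rate.
Its only outside ingredient is Banach's fixed point theorem. The
algorithm and the assumptions are those of \cite{rahi}. The resulting
rate is $O(e^{-\sqrt t})$ for each fixed game, and we recover the
$t^{-1/4}$ bound at every step with a constant polynomial in $N$.

We also shorten the proof of the existence result under PT
\cite[Theorem~4]{rahi}. We keep its assumption of piecewise linear
framing and remove its three case conditions.

Section~II recalls the model, and Sections~III and~IV state the results
under CGT and PT. Section~V concludes, and the appendices contain the
proofs.

\section{System model}

We use the model of \cite{rahi}. Prosumer
$n\in\mathcal N=\{1,\dots,N\}$ has a net energy surplus $k_n$ and a
battery of capacity $Q_{\max,n}$. It buys an amount
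\[
x_n\in\mathcal X_n:=[-k_n,\,-k_n+Q_{\max,n}],
\]
where a negative amount is a sale, and it stores $k_n+x_n$. Let
$\Omega:=\prod_n\mathcal X_n$. For any vector $\bx\in\mathbb R^N$, we
write $\bar x:=\sum_n x_n$ and $\bar x_{-n}:=\bar x-x_n$.

The current unit price is $\rho_{\rm base}+\alpha\bar x$, with
$\alpha>0$. Stored energy is valued at a future price $\rho_f$, uniform
on $[\rho_{\min},\rho_{\max}]$. The profit of prosumer $n$ is thus
\begin{equation}\label{eq:profit}
U_n(\bx,\rho_f)=-(\rho_{\rm base}+\alpha\bar x)x_n+(k_n+x_n)\rho_f .
\end{equation}
The company leads by announcing $\rho_{\rm base}$. Our results concern
the game that the prosumers then play, so $\rho_{\rm base}$ is arbitrary
but fixed.

\begin{definition}
A profile $\bx\in\Omega$ is an \emph{$\epsilon$-NE} if no prosumer can
raise its utility by more than $\epsilon$ by changing only its own bid.
A \emph{pure-strategy NE} is a $0$-NE.
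\end{definition}

\section{Game Solution under CGT}

Under CGT, utility is expected profit. With
$\theta:=\rho_{\rm base}-\mathbb E[\rho_f]$ and
$\delta_n:=k_n\mathbb E[\rho_f]$, it equals
\begin{equation}\label{eq:cgt}
U_n^{\rm CGT}(\bx)=-\alpha x_n^2-(\theta+\alpha\bar x_{-n})x_n+\delta_n .
\end{equation}
A concave parabola is maximized over an interval at the point nearest to
its vertex. Hence, the unique best response is
\begin{equation}\label{eq:br}
B_n(\bx)=\Pi_n\Big[-\frac{\theta}{2\alpha}-\frac{\bar x_{-n}}{2}\Big],
\end{equation}
where $\Pi_n$ clips a real number to $\mathcal X_n$. The pure-strategy
NEs are the fixed points of $B=(B_1,\dots,B_N)$.

\subsection{Distributed learning by relaxation}

For $\gamma\in(0,1]$, a relaxation step is the map
\[
T_\gamma(\bx):=(1-\gamma)\bx+\gamma B(\bx).
\]
It sends the convex set $\Omega$ into itself and has the same fixed
points as $B$. Algorithm~\ref{alg:relax} applies it with
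$\gamma=1/\sqrt t$.

\begin{algorithm}[h]
\caption{Relaxation learning \cite{rahi}}\label{alg:relax}
Start from any $\bx(1)\in\Omega$. For $t=1,2,\dots$, all prosumers
simultaneously set
\[
x_n(t+1)=\Big(1-\frac1{\sqrt t}\Big)x_n(t)+\frac1{\sqrt t}B_n(\bx(t)).
\]
\end{algorithm}

If $N=1$, then $B$ is constant, and $\bx(t)$ is the unique NE for all
$t\ge2$. In the rest of this section, we therefore take $N\ge2$. We will
measure errors as follows.

\begin{definition}\label{def:spread}
The \emph{spread} $\spr{\bd}$ of $\bd\in\mathbb R^N$ is the length of
the smallest interval that contains the $N+1$ numbers
$d_1,\dots,d_N,\bar d$.
\end{definition}

The sum is included because of \eqref{eq:br}. If the bids are displaced
by $\bd$, the unclipped best response of prosumer $n$ is displaced by
$(d_n-\bar d)/2$, which is half the difference of two numbers on the
list.

\subsection{Existence, uniqueness, and convergence rate}

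Let $Q:=\max_n Q_{\max,n}$ and
\[
G:=|\theta|+\alpha(N+1)\max_{\bx\in\Omega}\|\bx\|_\infty .
\]
By \eqref{eq:cgt}, $|\partial U_n^{\rm CGT}/\partial x_n|\le G$ on
$\Omega$. The next theorem contains Theorems~2 and~3 of \cite{rahi}.

\begin{theorem}\label{thm:main}
Under CGT, the prosumers' game has exactly one pure-strategy NE $\bx^*$.
For every $t\ge1$, the iterate of Algorithm~\ref{alg:relax} satisfies
\[
\|\bx(t)-\bx^*\|_\infty\le\eta_t:=NQ\min\{1,e^{N-\sqrt t}\}
\]
and is an $\epsilon_t$-NE with $\epsilon_t:=\frac32G\eta_t$. In
particular, $\bx(t)\to\bx^*$ and
$\epsilon_t\le\frac32GQN^{3/2}\,t^{-1/4}$.
\end{theorem}
\begin{proof}
See Appendices~\ref{apx:lemma} and~\ref{apx:main}.
\end{proof}

Thus, for $0<\epsilon\le\frac32GNQ$, the bids form an $\epsilon$-NE as
soon as $t\ge\big(N+\ln\frac{3GNQ}{2\epsilon}\big)^2$. This replaces the
$O(\epsilon^{-4})$ steps that are allotted to each trial price in the
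leader's search in \cite[Section~III-C]{rahi}.

\begin{remark}
The exponent $\sqrt t$ in the distance bound is best possible. Take
$\theta=0$ and $\mathcal X_n=[-1,1]$, so that $\bx^*=\boldsymbol 0$, and
start from $\bx(1)=(1,-1,0,\dots,0)$. Since $B(\bx)=\bx/2$ whenever
$\bx\in\Omega$ and $\bar x=0$, we get
\[
\|\bx(t)\|_\infty=\prod_{j=1}^{t-1}\Big(1-\frac1{2\sqrt j}\Big)
=\Theta\big(t^{-1/8}e^{-\sqrt t}\big),
\]
because the logarithm of the $j$th factor is
$-\frac1{2\sqrt j}-\frac1{8j}+O(j^{-3/2})$.
\end{remark}

\section{Prospect theoretic analysis}

Under PT, prosumer $n$ compares its profit with a reference point $R_n$
and weights any shortfall by a loss multiplier $\lambda_n\ge1$. As in
\cite[Theorem~4]{rahi}, we take both sensitivity exponents equal to one.
A profit $v$ is then valued at $v-R_n$ if $v\ge R_n$, and at
$\lambda_n(v-R_n)$ otherwise. This value is always the smaller of the
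two expressions, so the utility is
\begin{equation}\label{eq:pt}
U_n^{\rm PT}(\bx)=
\mathbb E\big[\min\{U_n-R_n,\ \lambda_n(U_n-R_n)\}\big],
\end{equation}
where $U_n=U_n(\bx,\rho_f)$.

In \cite{rahi}, the expectation is evaluated in closed form, and its
concavity is examined under three separate sets of conditions. It is
easier to check concavity before taking the expectation. The concavity
of piecewise linear loss aversion is well known, for instance from
inventory models \cite{ww}, and we only apply it to the present game.

\begin{theorem}\label{thm:pt}
For all $R_n\in\mathbb R$ and $\lambda_n\ge1$, the prosumers' game with
the utilities \eqref{eq:pt} has a pure-strategy NE.
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:pt}.
\end{proof}

Like the result that it replaces, Theorem~\ref{thm:pt} asserts existence
only. We make no claim about uniqueness or about the convergence of
Algorithm~\ref{alg:relax} under PT.

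\section{Conclusion}

We have shown that, under CGT, a small relaxation step in the prosumers'
game contracts the interval spanned by the bid errors and their sum.
This gives the unique NE and the convergence theorem of \cite{rahi} at
once, with a faster rate. We have also shown that piecewise linear
loss-averse framing always leaves the game with a pure-strategy NE. A
natural next step is to determine when best responses under PT have
slopes that permit the same interval argument.

\appendices

\section{Contraction lemma for Theorem~\ref{thm:main}}\label{apx:lemma}

\begin{lemma}\label{lem:contraction}
If $0<\gamma\le\frac2{N+1}$, then for all $\bx,\by\in\Omega$,
\[
\spr{T_\gamma(\bx)-T_\gamma(\by)}\le
\big(1-\tfrac\gamma2\big)\spr{\bx-\by}.
\]
\end{lemma}

\begin{proof}
Put $\bd:=\bx-\by$ and $\bu:=B(\bx)-B(\by)$, so that the new difference
is $\bd':=(1-\gamma)\bd+\gamma\bu$. Let $I$ be the smallest interval
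containing $0$ and all the numbers $d_n-\bar d$. Its length is
$\spr{\bd}$.

Clipping is nondecreasing and $1$-Lipschitz. So, by \eqref{eq:br}, $u_n$
lies between $0$ and $(d_n-\bar d)/2$, and hence $u_n\in\frac12I$. Since
$aI+bI=(a+b)I$ for $a,b\ge0$, we have
\begin{align*}
d'_n-(1-\gamma)\bar d
 &=(1-\gamma)(d_n-\bar d)+\gamma u_n\in\big(1-\tfrac\gamma2\big)I,\\
\bar d'-(1-\gamma)\bar d
 &=\gamma\bar u\in\tfrac{\gamma N}2I\subseteq\big(1-\tfrac\gamma2\big)I,
\end{align*}
where the last inclusion holds because $0\in I$ and
$\frac{\gamma N}2\le1-\frac\gamma2$. Thus, $d'_1,\dots,d'_N,\bar d'$ all
lie in one translate of $(1-\frac\gamma2)I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\emph{The spread is a norm.} It is the largest of the quantities
$|d_n-d_m|$ and $|\bar d-d_m|$, so it is a seminorm. Moreover, since
$N\ge2$,
\begin{equation}\label{eq:norm}
\|\bd\|_\infty\le\spr{\bd}\le N\|\bd\|_\infty .
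\end{equation}
The upper bound is the triangle inequality. For the lower bound, we may
assume $d_n=\|\bd\|_\infty$ after a change of sign. If some $d_m\le0$,
then $d_n-d_m\ge d_n$. Otherwise, $\bar d-d_m\ge d_n$ for any $m\ne n$.

\emph{Equilibrium.} By Lemma~\ref{lem:contraction}, $T_{1/N}$ is a
contraction of the nonempty closed set $\Omega$ in this norm. By
Banach's theorem, it has exactly one fixed point $\bx^*$, which is
therefore the unique pure-strategy NE and is fixed by every $T_\gamma$.

\emph{Distance.} Let $s_t:=\spr{\bx(t)-\bx^*}$. By \eqref{eq:norm},
$s_t\le NQ$ for all $t$. For $t\ge N^2$, Lemma~\ref{lem:contraction}
applies with $\gamma=1/\sqrt t$ and $\by=\bx^*$. As
$\sqrt{t+1}-\sqrt t\le\frac1{2\sqrt t}$, it gives
\[
s_{t+1}\le\Big(1-\frac1{2\sqrt t}\Big)s_t
\le e^{\sqrt t-\sqrt{t+1}}\,s_t .
\]
Telescoping from $t=N^2$ yields $s_t\le\eta_t$ for all $t\ge1$, and
\eqref{eq:norm} gives $\|\bx(t)-\bx^*\|_\infty\le\eta_t$.

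\emph{Gain from deviating.} By \eqref{eq:br},
$|B_n(\bx(t))-x_n^*|\le s_t/2$, and by \eqref{eq:norm},
$|x_n(t)-x_n^*|\le s_t$. The best deviation of prosumer $n$ thus changes
its bid by at most $\frac32s_t$, and its utility by at most
$\frac32Gs_t\le\epsilon_t$.

Finally, for $\sqrt t\ge N$ we have
$e^{\sqrt t-N}\ge1+\sqrt t-N\ge\sqrt t/N$. Therefore, for all $t\ge1$,
\[
\min\{1,e^{N-\sqrt t}\}\le\min\{1,N/\sqrt t\}\le\sqrt N\,t^{-1/4},
\]
which proves the last claim. \qed

\section{Proof of Theorem~\ref{thm:pt}}\label{apx:pt}

For each $\rho_f$ and each choice of the other bids, the profit
\eqref{eq:profit} is strictly concave in $x_n$. So are both arguments of
the minimum in \eqref{eq:pt}, hence the minimum itself, and hence its
expectation $U_n^{\rm PT}$. Since $\rho_f$ is bounded, $U_n^{\rm PT}$ is
also continuous on $\Omega$. The best response map $\Omega\to\Omega$ is
therefore single-valued and has a closed graph, so it is continuous by
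compactness. By Brouwer's theorem, a continuous map of the box $\Omega$
into itself has a fixed point, and this point is a pure-strategy NE.
\qed

\end{document}
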